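\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\kd}{k_{\dagger}}
\allowdisplaybreaks

\begin{document}

\title{A Short Analysis of Reward Teaching for\\ Federated Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In reward teaching, a server edits the rewards of autonomous bandit clients so that they settle on a globally optimal arm, which the server must itself learn. Shi, Xiong, Shen and Yang proved that their Teaching-After-Learning (TAL) and Teaching-While-Learning (TWL) algorithms achieve this with logarithmic regret and adjustment cost. The main step of their proof restarts each client from a biased history and redoes its regret analysis. This work gives a shorter proof with no restart. It rests on a deterministic fact: a taught UCB1 client never chooses an arm that it has pulled more than four times as often as the target. The target's sample mean alone therefore beats the index of any heavily pulled arm, and optimism plays no role. One argument covers TAL and TWL, recovers every parameter dependence, and bounds the pull counts with high probability. For $\varepsilon$-greedy clients, a geometric waiting time replaces the restart and slightly sharpens the bound.
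\end{abstract}

\section{Introduction}
In federated multi-armed bandits (FMAB), clients with different reward distributions share a set of arms, and a server wants all of them to play the arm that is best on average. Shi, Xiong, Shen and Yang \cite{shi} studied clients that cannot be reprogrammed. Their server first shows a constant reward on all candidate arms, which makes the clients explore, and later shows zero on the arms it has rejected. Their main theorem \cite[Thm.~8]{shi} bounds the regret and cost of this scheme, TAL, when the clients run UCB1. Companion theorems treat $\varepsilon$-greedy clients \cite[Thm.~11]{shi} and the adaptive variant TWL \cite[Thm.~12]{shi}.

The difficulty is that a client remembers the artificial rewards. In \cite{shi}, the run is cut into phases and the client is restarted from the worst history that the first phase can leave. The optimism analysis of UCB1 is then repeated for this ``warm-started'' client, with a union bound over pairs of pull counts in each round and a sum of failure probabilities over rounds.

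We use that memory instead. The target has been shown essentially as much artificial reward as any competitor, and a rejected competitor earns nothing more. Hence the target cannot fall far behind in pulls, however unlucky its own rewards are. If a competitor has been pulled many times, so has the target, and its sample mean is then reliable.

This work contributes the following.

$\bullet$ \textbf{A comparison in place of the warm start.} One inequality between two indices (Lemma~\ref{lem:compare}) removes the restart, the maximization over histories, and the round-by-round optimism estimates.

$\bullet$ \textbf{One proof for TAL and TWL.} Theorem~\ref{thm:ucb} contains both UCB1 theorems of \cite{shi}, and Theorem~\ref{thm:eps} contains the $\varepsilon$-greedy theorem. In \cite{shi}, these three results rest on two auxiliary definitions, ten lemmas and an intermediate theorem. Here they rest on two short lemmas. The only concentration result quoted is Hoeffding's inequality.

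$\bullet$ \textbf{By-products.} The UCB1 pull counts are bounded with high probability, and a single choice of parameters teaches any mixture of UCB1 and $\varepsilon$-greedy clients (Corollary~\ref{cor:mixed}).

\section{Related Works}
\textbf{Reward teaching.} The model, the algorithms and the rates are due to \cite{shi}, and we know of no other proof of these rates. We keep, and reprove, three ingredients of that paper. The first is the analysis of the server's test, which is standard successive elimination \cite{evendar}. The second is that UCB1 cycles through arms with equal constant rewards. The third is that one positive reward settles an $\varepsilon$-greedy client whose other rewards are all zero.

\textbf{Reward poisoning.} The closest precedent for our comparison is due to Jun, Li, Ma and Zhu \cite[Lemma~5]{jun}, who show that an attacked UCB learner pulls no arm more often than the target. Their attacker knows the target and uses unbounded perturbations to hold the other sample means below the target's. Here a rejected arm can have the larger sample mean for many rounds, so we compare reward \emph{totals}. Setting all rewards outside a known target to zero was analyzed in \cite{rangi}. Offline attacks on warm-started learners, again with a known target, are studied in \cite{zeng}.

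\textbf{Analyses by optimism.} Feng, Parkes and Xu \cite[Lemma~3.2]{feng} bound the expected UCB pulls of an arm with gap $\Delta$ and manipulation budget $B$ by $O(B/\Delta+\log(T)/\Delta^2)$. The warm-start bound of \cite{shi} has the same form, and both proofs adapt the optimism argument of \cite{auer}. Short proofs that use one concentration event followed by deterministic steps are also familiar; see \cite{krish}. They do not apply directly to UCB1, since the usual bound on the failure of optimism in round $t$ is a power of $1/t$ rather than of $1/T$. Our comparison removes this obstacle, and none of these results is used below.

\section{Problem Formulation}
\subsection{Federated Multi-armed Bandits}
There are $M$ clients, $K\ge2$ arms and $T\ge\max\{K,M\}$ rounds. The $i$-th pull of arm $k$ by client $m$ yields $X^i_{k,m}\in[0,1]$. These variables are independent, and for fixed $(k,m)$ they have a common law with mean $\mu_{k,m}$. We regard them as a table drawn in advance \cite[Sec.~4.6]{ls}.

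The global mean of arm $k$ is $\nu_k:=\frac1M\sum_m\mu_{k,m}$. Its unique maximizer $\kd$ is the \emph{target}, abbreviated to $\dagger$ in subscripts. For $k\ne\kd$ let $\Delta_k:=\nu_\dagger-\nu_k$. The smallest and largest of these gaps are $\Delta_{\min}$ and $\Delta_{\max}$. We also set $\Delta_\dagger:=\Delta_{\min}$ and $\mu_{*,m}:=\max_k\mu_{k,m}$.

\subsection{Learning Objectives}
In round $t$, every client pulls an arm. The server sees the true rewards and adds $\sigma_m(t)$ to that of client $m$, who is shown only the result. If $N_{k,m}(T)$ counts the pulls of arm $k$ by client $m$, the regret and cost of that client are
\begin{align*}
R_m(T)&:=\sum\nolimits_{k\ne\kd}\Delta_k\,\Eb[N_{k,m}(T)],\\
C_m(T)&:=\Eb\Big[\sum\nolimits_{t\le T}|\sigma_m(t)|\Big].
\end{align*}
Their sums over $m$ are $R_F(T)$ and $C_F(T)$.

\subsection{Client Strategies}
When a client and a round $t$ are fixed, $N_k$ denotes the number of earlier pulls of arm $k$, and $S_k$ the sum of the rewards \emph{shown} on those pulls.

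A \textbf{UCB1} client maximizes the index
\[
S_k/N_k+b/\sqrt{N_k},\qquad b:=\sqrt{2\log t},
\]
which is $+\infty$ if $N_k=0$. Ties are resolved by a fixed rule common to the clients, such as the smallest label. This convention matters only for TWL, where it yields the equal pull counts across clients that are also used in \cite[Lemma~24]{shi}. For TAL, ties may be resolved arbitrarily.

An \textbf{$\varepsilon$-greedy} client explores a uniformly random arm with probability $\varepsilon_m(t)=O(K/t)$. Otherwise it maximizes $S_k/N_k$, with $0/0:=0$ and uniformly random tie-breaking.

\section{TAL and TWL: Algorithm Design}
We describe the two algorithms of \cite{shi} together. The server keeps a set $\Upsilon$ of active arms, initially $[K]$. Call an arm \emph{pending} if it is active and $|\Upsilon|>1$. A pending arm shows the reward $\gamma_1$, an inactive arm shows $\gamma_2$, and a sole active arm shows its true reward.

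While $|\Upsilon|>1$, time is divided into epochs $\psi=1,2,\dots$. With $L:=\log(2KT^2)$, let
\[
f(\psi):=\lceil 2^{2\psi+3}L/M\rceil,\qquad F(\psi):=\sum\nolimits_{\tau=1}^{\psi}f(\tau).
\]
Epoch $\psi$ ends as soon as every client has pulled every active arm at least $F(\psi)$ times. Let $\hat\nu_k(\psi)$ be the average of the $Mf(\psi)$ entries $X^i_{k,m}$ with $m\in[M]$ and $F(\psi-1)<i\le F(\psi)$. At the end of the epoch, $\Upsilon$ is updated as follows.

$\bullet$ \textbf{TAL} sets $\Upsilon=\{j\}$ if $\hat\nu_j(\psi)-\hat\nu_k(\psi)\ge2^{-\psi-1}$ for all $k\ne j$. If there is no such $j$, it keeps $\Upsilon=[K]$.

$\bullet$ \textbf{TWL} removes every $k$ for which some active $j$ has $\hat\nu_j(\psi)-\hat\nu_k(\psi)>2^{-\psi-1}$.

The update may apply to the rewards of the current round, as in the pseudocode of \cite{shi}, or from the next round on. The results of Sec.~\ref{sec:analysis} hold in both cases.

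\section{TAL and TWL: Theoretical Analysis}\label{sec:analysis}
We treat the server first and then the two client strategies. All proofs are in Appendix~\ref{app:proofs}.

The bounds for the two algorithms differ only through
\[
d_k:=\Delta_{\min}\ \text{ for TAL},\qquad d_k:=\Delta_k\ \text{ for TWL}.
\]
Let $\psi_k$ be the least $\psi\ge1$ with $2^{-\psi}\le d_k$, and let $B_k:=F(\psi_k)$. To account for the rounding of $f$, put $\rho:=0$ if $M\le32L$ and $\rho:=\log M$ otherwise.

\begin{lemma}[Server]\label{lem:server}
There is an event $\Ec$ with $\Pb(\Ec)\ge1-1/T$ on which the target always stays active and each arm $k$ is pending only in epochs $\psi\le\psi_k$. Moreover,
\begin{equation}\label{eq:B}
B_k\le 86L/(Md_k^2)+\rho .
\end{equation}
\end{lemma}

\subsection{UCB Clients}
The next lemma is deterministic. It uses nothing about $\Ec$ beyond the two properties just stated.

\begin{lemma}[Comparison with the Target]\label{lem:compare}
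Let $\gamma_1=1$ and $\gamma_2=0$, and let all clients run UCB1. On $\Ec$, whenever a client pulls an arm $k$:
\begin{enumerate}
\item[(a)] if $k$ is pending at the start of the round, then $N_k<B_k$;
\item[(b)] $N_k\le4N_\dagger$.
\end{enumerate}
\end{lemma}

By (a), a non-target arm earns at most $B_k$ in total, so its index is small once it has many pulls. By (b), it can then be chosen only if the target has many pulls too. This yields the main theorem.

\begin{theorem}[TAL and TWL with UCB1 clients]\label{thm:ucb}
Let $\gamma_1=1$ and $\gamma_2=0$, let all clients run UCB1, and let $\mu_{\dagger,m}>0$ for all $m$. Put
\[
U_{k,m}:=1+\bigg\lfloor\frac{4B_k}{\mu_{\dagger,m}}+\frac{32\log T}{\mu_{\dagger,m}^2}\bigg\rfloor .
\]
For each $m$, with probability at least $1-2/T$, we have $N_{k,m}(T)\le U_{k,m}$ for all $k\ne\kd$. Furthermore,
\begin{align*}
R_F(T)&=O\bigg(\sum_{m}\sum_{k\ne\kd}\bigg[\frac{\Delta_k\log T}{\mu_{\dagger,m}Md_k^2}+\frac{\Delta_k\log T}{\mu_{\dagger,m}^2}\bigg]\bigg),\\
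C_F(T)&=O\bigg(\sum_{m}\sum_{k\in[K]}(1-\mu_{k,m})\bigg[\frac{\log T}{Md_k^2}+\rho\bigg]\\
&\quad+\sum_{m}\sum_{k\ne\kd}\bigg[\frac{\mu_{k,m}\log T}{\mu_{\dagger,m}Md_k^2}+\frac{\mu_{k,m}\log T}{\mu_{\dagger,m}^2}\bigg]\bigg),
\end{align*}
with absolute implied constants.
\end{theorem}

Substituting $d_k=\Delta_{\min}$ gives \cite[Thm.~8]{shi}, and substituting $d_k=\Delta_k$ gives \cite[Thm.~12]{shi}. After the first round, the proof uses only $1\le b\le\sqrt{2\log T}$. It thus applies even to the bonus $1/\sqrt{N_k}$, which is too small for the optimism argument.

\begin{remark}
The term $\rho$ loses nothing relative to \cite{shi}. That paper uses $2^{2\psi+3}L/M$ as a number of pulls without rounding, which presupposes $M\le32L$, and then $\rho=0$. For larger $M$ some extra term is necessary. Take two arms with constant rewards $0$ and $1$, and let every client start with the former. The first round costs $M$, whereas the cost bound without $\rho$ is $O(\log T)$.
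\end{remark}

\subsection{$\varepsilon$-greedy Clients}
With $\gamma_1=\gamma_2=0$, an $\varepsilon$-greedy client plays uniformly until it sees a positive reward. It suffices to bound the mean of this waiting time.

\begin{theorem}[TAL with $\varepsilon$-greedy clients]\label{thm:eps}
Run TAL with $\gamma_1=\gamma_2=0$, let all clients run $\varepsilon$-greedy, and let $\mu_{\dagger,m}>0$ for all $m$. With
\[
Q_m:=\frac{K\log T}{M\Delta_{\min}^2}+K\log T+\frac{K}{\mu_{\dagger,m}},
\]
we have $R_m(T)=O(\Delta_{\max}Q_m)$ and $C_m(T)=O(\mu_{*,m}Q_m)$.
\end{theorem}

Summing over $m$ gives \cite[Thm.~11]{shi}, which has the weaker $K\log(T)/\mu_{\dagger,m}^2$ in place of the last two terms of $Q_m$.

\subsection{Discussions: Mixed Clients}
The two theorems use different values of $\gamma_1$. In \cite{shi}, the choice $\gamma_1=1$ serves to preserve optimism, and Sec.~VI-C there asks whether one value can serve both strategies. Since our proof does not need optimism, $\gamma_1=0$ does.

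\begin{corollary}[TAL with mixed clients]\label{cor:mixed}
Run TAL with $\gamma_1=\gamma_2=0$, let each client run either UCB1 or $\varepsilon$-greedy, and let $\mu_{\dagger,m}>0$ for all $m$. Then $R_F(T)$ and $C_F(T)$ are both
\[
O\bigg(\sum_m\bigg[\frac{K\log T}{\mu_{\dagger,m}M\Delta_{\min}^2}+\frac{K\log T}{\mu_{\dagger,m}^2}\bigg]\bigg).
\]
\end{corollary}

\section{Conclusions}
The guarantees of TAL and TWL with UCB1 clients follow from Hoeffding's inequality and a deterministic comparison between the target and each competitor. For $\varepsilon$-greedy clients, a waiting time takes the place of the comparison. Neither argument needs a warm-start analysis. Thompson sampling clients, left open in \cite{shi}, are not addressed here.

\appendices

\section{TAL and TWL: Performance Analysis}\label{app:proofs}
We use Hoeffding's inequality \cite{hoeffding} in the following form. If $\bar X$ is the average of $n$ independent $[0,1]$-valued variables and $x>0$, then each of $\Pb(\bar X-\Eb\bar X\ge x)$ and $\Pb(\bar X-\Eb\bar X\le-x)$ is at most $e^{-2nx^2}$. Note also that $L\le4\log T$ and $\rho\le\log T$.

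\subsection{The Server: Lemma~\ref{lem:server}}
\begin{proof}[Proof of Lemma~\ref{lem:server}]
Let $\Ec$ be the event that $|\hat\nu_k(\psi)-\nu_k|<2^{-\psi-2}$ for all $k\in[K]$ and $\psi\le T$. By Hoeffding's inequality, each of these $KT$ conditions fails with probability at most $2e^{-L}=1/(KT^2)$. On $\Ec$, for $k\ne\kd$,
\[
\hat\nu_\dagger(\psi)-\hat\nu_k(\psi)>\Delta_k-2^{-\psi-1}.
\]
The right side exceeds $-2^{-\psi-1}$, so the target is never removed. It is at least $2^{-\psi-1}$ when $\psi=\psi_k$, so $k$ is removed by the end of that epoch. (For TAL, all the $\psi_k$ are equal.) Since $\psi_\dagger=\max_k\psi_k$, the target is not pending after epoch $\psi_\dagger$.

For \eqref{eq:B}, we have $2^{\psi_k}\le2/d_k$, so the unrounded lengths of the first $\psi_k$ epochs sum to at most $43L/(Md_k^2)$. Rounding at most doubles a length that is at least $1$. A length below $1$ requires $M>32L$ and $4^\psi<M$, so there are at most $\rho$ of those.
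\end{proof}

\subsection{UCB1 Clients: Theorem~\ref{thm:ucb}}
\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Pending arms have shown only ones. Hence a client pulls a pending arm only if that arm has the least count among the pending arms.

(a) This least count is the same for all clients. Under TAL it is $\lfloor(t-1)/K\rfloor$. Under TWL the clients have identical shown histories while $|\Upsilon|>1$. Epoch $\psi$ ends as soon as the least count reaches $F(\psi)$. By induction on $\psi$, no pending arm is therefore taken beyond $F(\psi)$ pulls in epoch $\psi$. Arm $k$ is pending only when $\psi\le\psi_k$, which proves (a).

(b) We may assume $k\ne\kd$. The total $S_k$ increases only when $k$ is pulled while pending. The target is then pending as well, so $S_k=N_k\le N_\dagger=S_\dagger$ just before that pull. As $S_\dagger$ never decreases, $S_k\le S_\dagger+1$ at all times. If $N_k>4N_\dagger>0$, then $b\ge1$ and
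\[
\frac{S_k}{N_k}+\frac{b}{\sqrt{N_k}}
\le\frac{S_\dagger}{N_k}+\frac{2b}{\sqrt{N_k}}
<\frac{S_\dagger}{N_\dagger}+\frac{b}{\sqrt{N_\dagger}},
\]
so $k$ is not pulled. Nor is it pulled if $N_k>N_\dagger=0$, because the target's index is then infinite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ucb}]
Fix $m$ and write $\mu:=\mu_{\dagger,m}$. Let $\Gc_m$ be the event that
\[
\frac1n\sum_{i\le n}X^i_{\dagger,m}\ge\frac\mu2
\quad\text{whenever}\quad\frac{8\log T}{\mu^2}\le n\le T .
\]
By Hoeffding's inequality, $\Gc_m$ fails with probability at most $T\cdot T^{-4}$. So $\Ec\cap\Gc_m$ has probability at least $1-2/T$.

On this event, suppose that the client pulls $k\ne\kd$ with $N_k>4B_k/\mu+32\log(T)/\mu^2$. Lemma~\ref{lem:compare} gives $S_k\le B_k$ and $N_\dagger>8\log(T)/\mu^2$. The server never lowers a reward of the target, so
\[
\frac{S_k}{N_k}+\frac{b}{\sqrt{N_k}}<\frac\mu4+\frac\mu4\le\frac{S_\dagger}{N_\dagger}.
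\]
This contradicts the choice of $k$. Hence $N_{k,m}(T)\le U_{k,m}$.

On the same event, a reward of arm $k$ is set to $1$ only within its first $B_k$ pulls, and is set to $0$ only if $k\ne\kd$. Thus
\[
\sum_{t\le T}|\sigma_m(t)|\le\sum_{k}\sum_{i\le B_k}(1-X^i_{k,m})+\sum_{k\ne\kd}\sum_{i\le U_{k,m}}X^i_{k,m}.
\]
The right side is always nonnegative, and its limits are deterministic. Off the event, each pull count and the total adjustment are at most $T$. Taking expectations gives
\begin{align*}
R_m(T)&\le\sum_{k\ne\kd}\Delta_k(U_{k,m}+2),\\
C_m(T)&\le\sum_k(1-\mu_{k,m})B_k+\sum_{k\ne\kd}\mu_{k,m}U_{k,m}+2 .
\end{align*}
Both additive constants are absorbed, since $U_{k,m}\ge1$ and $(1-\mu_{k,m})B_k+\mu_{k,m}U_{k,m}\ge1$ for any $k\ne\kd$. Insert \eqref{eq:B}, use $\rho/\mu\le\log(T)/\mu^2$ in $U_{k,m}$, and sum over $m$.
\end{proof}

\subsection{$\varepsilon$-greedy Clients: Theorem~\ref{thm:eps}}
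\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Let $T_1:=2K\lceil B_\dagger+\log(KMT)\rceil$. While a client has seen only zeros, it follows a sequence of independent uniform arms, which we draw in advance. If $Z$ counts the occurrences of a given arm among the first $T_1$ terms, then
\[
\Eb[e^{-Z}]=\Big(1-\frac{1-e^{-1}}{K}\Big)^{T_1}\le e^{-T_1/(2K)} .
\]
Markov's inequality gives $\Pb(Z\le B_\dagger)\le1/(KMT)$. Only zeros are shown while $|\Upsilon|>1$. So by Lemma~\ref{lem:server} and a union bound over arms and clients, the event $\Ec'$ that $\Upsilon=\{\kd\}$ by the end of round $T_1$ has probability at least $1-2/T$. (If $T_1>T$, take $\Ec':=\Ec$.)

Fix $m$, and \emph{mark} round $t$ if at least one of the following holds:
\begin{enumerate}
\item[(i)] $t\le T_1$;
\item[(ii)] the client explores in round $t$;
\item[(iii)] at the start of round $t$, $\Upsilon=\{\kd\}$ and the client has seen only zeros.
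\end{enumerate}
On $\Ec'$, in an unmarked round the target is the only arm with a positive sample mean. The client pulls it, at no regret and no cost.

A reward in $[0,1]$ with mean $\mu_{\dagger,m}$ is positive with probability at least $\mu_{\dagger,m}$. Given the past, each round of type (iii) is therefore the last of its type with probability at least $\mu_{\dagger,m}/K$. So the expected number of marked rounds is at most
\[
q:=T_1+\sum\nolimits_{t\le T}\varepsilon_m(t)+K/\mu_{\dagger,m}=O(Q_m).
\]
Marking is decided before the round's reward is observed, and $|\sigma_m(t)|$ is at most that reward. Hence $R_m(T)\le\Delta_{\max}(q+2)$ and $C_m(T)\le\mu_{*,m}q+2$, where the $2$ accounts for the failure of $\Ec'$. It is absorbed because $q\ge\mu_{*,m}q\ge K\ge2$.
\end{proof}

\subsection{Mixed Clients: Corollary~\ref{cor:mixed}}
\begin{proof}[Proof of Corollary~\ref{cor:mixed}]
A UCB1 client that sees only zeros pulls each arm $D:=T_1/K\ge B_\dagger$ times in $T_1$ rounds. So the bound on $\Pb(\Ec')$ and the analysis of the $\varepsilon$-greedy clients are unchanged.

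Let client $m$ run UCB1, write $\mu:=\mu_{\dagger,m}$, and work on $\Ec'\cap\Gc_m$, which has probability at least $1-3/T$. At most $D$ rewards of the target are replaced by zero. Every $k\ne\kd$ has $S_k=0$, so it is pulled only if $N_k\le N_\dagger$. If moreover $N_k>4D/\mu+32\log(T)/\mu^2$, then
\[
\frac{b}{\sqrt{N_k}}<\frac\mu4<\frac\mu2-\frac{D}{N_\dagger}\le\frac{S_\dagger}{N_\dagger},
\]
so $k$ is not pulled. Thus $R_m(T)$ and $C_m(T)$ are at most $D+K(1+4D/\mu+32\log(T)/\mu^2)+3$. Finally, $D=O(\log(T)/(M\Delta_{\min}^2)+\log T)$ by \eqref{eq:B}.
\end{proof}

\section{TAL: General Clients}
The intermediate result \cite[Thm.~5]{shi} expresses regret and cost through unevaluated warm-start quantities. Nothing above uses it. For completeness we derive it from Lemma~\ref{lem:server}, following the argument of \cite{shi} and taking the worst case over the random length of the learning phase. As its statement presupposes, the update of $\Upsilon$ applies from the next round on.

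Suppose that under the constant reward $\gamma_1$, client $m$ pulls each arm between $\underline\eta_m(t)$ and $\overline\eta_m(t)$ times in $t$ rounds. Let $T_0:=\max_m\min\{t:\underline\eta_m(t)\ge B_\dagger\}$. Let $\Hc_m$ be the set of histories of length at most $T_0$ that have all rewards equal to $\gamma_1$ and obey these limits. Let $\iota_{k,m}(H)$ be the expected number of pulls of arm $k$ in $T$ further rounds after history $H$, when the target shows its true rewards and the other arms show $\gamma_2$. Put $\delta_{k,m}(\gamma):=\Eb|\gamma-X^1_{k,m}|$.

\begin{proposition}[TAL with general clients]
For any $\gamma_1,\gamma_2\in[0,1]$ and every client $m$,
\begin{align*}
R_m(T)&\le1+\sum\nolimits_{k\ne\kd}\Delta_k\,\overline\eta_m(T_0)\\
&\quad+\max_{H\in\Hc_m}\sum\nolimits_{k\ne\kd}\Delta_k\,\iota_{k,m}(H),\\
C_m(T)&\le1+\sum\nolimits_{k}\delta_{k,m}(\gamma_1)\,\overline\eta_m(T_0)\\
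&\quad+\max_{H\in\Hc_m}\sum\nolimits_{k\ne\kd}\delta_{k,m}(\gamma_2)\,\iota_{k,m}(H).
\end{align*}
\end{proposition}

\begin{proof}
The failure of $\Ec$ contributes at most $1$. On $\Ec$, no arm is pending after round $T_0$, so learning uses at most the first $\overline\eta_m(T_0)$ table entries of each arm. Summing over these entries and taking expectations gives the first sums. Now condition on the past at the end of learning, whenever learning ends by round $T_0$ with $\Upsilon=\{\kd\}$. The client then holds a history in $\Hc_m$ and receives fresh rewards as in the definition of $\iota_{k,m}$. This gives the maxima.
\end{proof}

\begin{thebibliography}{10}

\bibitem{shi}
C.~Shi, W.~Xiong, C.~Shen, and J.~Yang, ``Reward teaching for federated multi-armed bandits,'' arXiv:2305.02441, 2023.

\bibitem{evendar}
E.~Even-Dar, S.~Mannor, and Y.~Mansour, ``PAC bounds for multi-armed bandit and Markov decision processes,'' in \emph{Proc. COLT}, 2002.

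\bibitem{jun}
K.-S. Jun, L.~Li, Y.~Ma, and X.~Zhu, ``Adversarial attacks on stochastic bandits,'' in \emph{Proc. NeurIPS}, 2018, arXiv:1810.12188.

\bibitem{rangi}
A.~Rangi, L.~Tran-Thanh, H.~Xu, and M.~Franceschetti, ``Saving stochastic bandits from poisoning attacks via limited data verification,'' in \emph{Proc. AAAI}, 2022, arXiv:2102.07711.

\bibitem{zeng}
Q.~Zeng, M.~Poon, X.~Dai, Q.~Zhang, and J.~Zuo, ``Beyond reward suppression: Near-optimal offline attacks on warm-start bandits with bounded rewards,'' arXiv:2610.10000, 2026.

\bibitem{feng}
Z.~Feng, D.~C. Parkes, and H.~Xu, ``The intrinsic robustness of stochastic bandits to strategic manipulation,'' in \emph{Proc. ICML}, 2020, arXiv:1906.01528.

\bibitem{auer}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, vol.~47, pp. 235--256, 2002.

\bibitem{krish}
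V.~Krishnamurthy, ``Why most optimism bandit algorithms have the same regret analysis: A simple unifying theorem,'' arXiv:2512.18409, 2025.

\bibitem{ls}
T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp. 13--30, 1963.

\end{thebibliography}

\end{document}
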